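# Sharp Bounds for Federated Learning Against Data Poisoning with a Training Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $m$ workers with $n$ samples each learn a binary classifier from a class of VC-dimension $d$, and that a fixed fraction $\alpha<1/2$ of them hold poisoned data. General defenses that work for $n\ll d$ rely on a search problem other than training, such as finding a discriminator between workers. We determine what can be achieved with only an oracle for ordinary training, that is, weighted empirical risk minimization.

If the class contains a perfect classifier and $m=\tilde\Omega(d)$, then $O(\log n)$ training calls give error $1-(\frac{1-2\alpha}{1-\alpha})^{1/n}$ in the IID setting, up to an arbitrarily small increase of $\alpha$. This value is of order $1/n$ and is the exact minimax error for deterministic classifiers as $m\to\infty$. We also obtain the exact value under Dirichlet heterogeneity.

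If the best classifier has error $\mathrm{OPT}$, then $O(\log^2 n)$ calls give IID error $(\frac{1-\alpha}{1-2\alpha}+\zeta)\mathrm{OPT}+O(\frac1n)+\tilde O(\frac d{mn})$ for any fixed $\zeta>0$. Improving the factor $\frac{1-\alpha}{1-2\alpha}$ requires $2^{\Omega(d/n)}$ calls or $2^{\Omega(d)}$ samples.

## 1 Introduction

In federated learning, a server fits one model to data that stay with $m$ workers. An attacker can interfere in two ways. In model poisoning, it dictates the messages of some workers. In data poisoning, it only rewrites their datasets, and those workers continue to follow the protocol.

Yu & Fang (2026) argue that the second attack ought to admit more efficient defenses. They study the regime in which the $n$ samples of one worker are far too few to learn from. When a fraction $\alpha<1/3$ of the workers is poisoned, they obtain attack loss (excess error) $\tilde O(\sqrt{1/n}+\sqrt{d/(mn)})$, where $d$ is the VC-dimension.

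Their defense, like the earlier one of Jain & Orlitsky (2020), searches the class for a discriminator, a hypothesis on which the workers' datasets differ as much as possible. This search is treated as a black box, and the ability to train a model gives no evident way to carry it out. The defenses known to need only training are much weaker. Training on the pooled data has attack loss up to $\alpha/(1-\alpha)$. Comparing workers in pairs (Konstantinov et al., 2020) leaves a term $\alpha\sqrt{d/n}$, which is no better when $n\le d$.

We ask how well one can defend when the only optimization available is ordinary training. Let $\mathrm{OPT}$ be the least error in the class. For every fixed $\alpha<1/2$, our answer has three parts.

**(a) When $\mathrm{OPT}=0$, training alone attains the exact minimax error.** With $O(\log n)$ training calls and $\tilde\Omega(d)$ workers, our mechanism has IID error
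$$1-\Big(\frac{1-2\alpha'}{1-\alpha'}\Big)^{1/n}$$
for any fixed $\alpha'\in(\alpha,1/2)$. For $\alpha'<\alpha$ and large $m$, no mechanism that returns a deterministic classifier reliably gets below this value, whatever its running time. For all $m$, our error is $O(\frac1n)+\tilde O(\frac d{mn})$, the square of the rate of Yu & Fang.

We also find the exact value under Dirichlet heterogeneity with concentration $\gamma$. It is of order $1/(1+\gamma\ln(1+n/\gamma))$, so it tends to zero with $n$ even for fixed $\gamma$. The lower bounds $1/\sqrt n$ and $1/\sqrt\gamma$ of Yu & Fang use noisy labels and do not apply here.

**(b) With label noise, poisoning only multiplies the best error.** With $O(\log^2n)$ calls, and without knowing $\mathrm{OPT}$, our mechanism has IID error
$$\Big(\frac{1-\alpha}{1-2\alpha}+\zeta\Big)\mathrm{OPT}+O\Big(\frac1n\Big)+\tilde O\Big(\frac d{mn}\Big)$$
for any fixed $\zeta>0$. Under Dirichlet heterogeneity, $n$ is replaced by $\min\{n,\gamma+1\}$. For example, with $\alpha=0.2$ and $\mathrm{OPT}=3\%$, the leading term is about $4\%$, whereas pooled training guarantees $28\%$.

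**(c) The factor in (b) and the number of calls in (a) are optimal for large $d$.** Consider mechanisms that access the class only through training and use at most $2^{cd}$ points, for a small constant $c$. Such a mechanism needs $2^{\Omega(d/n)}$ calls to improve the factor $\frac{1-\alpha}{1-2\alpha}$. When $d\ge n^2$, it needs $\Omega(\log n)$ calls to reach error $O(1/n)$ with $\mathrm{OPT}=0$.

The mechanism never decides which workers are poisoned. It is a boosting procedure in which each worker reweights its own samples within a unit budget. Poisoned workers respect this budget because they follow the protocol.

Our constants depend on $\alpha$ and on the chosen slack. The output is a thresholded vote of $O(\log n)$ hypotheses and need not belong to the class. The bounds in (c) concern the oracle model. When $\mathrm{OPT}\gg1/\sqrt n$, a discriminator gives a smaller attack loss than ours, and (c) shows that training cannot replace it there.

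## 2 Problem formulation and goals

We use the model of Yu & Fang (2026).

**Participants.** There are one server and $m$ workers. Worker $i$ holds $\mathcal W_i=((x_{ij},y_{ij}))_{j=1}^n$, with $x_{ij}\in\mathcal X$ and $y_{ij}\in\{-1,1\}$. We write $\hat D_i$ for its empirical distribution.

**Attack model.** Before the data are drawn, the adversary picks a set $S_p$ of at most $\alpha m$ workers, where $0<\alpha<1/2$. The remaining workers, $S_n$, are normal. After seeing the normal datasets, the adversary writes arbitrary datasets for $S_p$. All workers follow the protocol. We put $\rho=\alpha/(1-\alpha)$, so that $|S_p|\le\rho|S_n|$. Note also that $|S_n|\ge m/2$.

**Normal datasets.** These are independent across workers. In the IID setting, each has law $D^{\otimes n}$. In the non-IID setting (Hsu et al., 2019), the ground truth is a mixture $D=\sum_{l=1}^Jp_lD_l$. Each worker draws $\mathbf q\sim Dir(\gamma\mathbf p)$ and then $n$ independent samples from $\sum_lq_lD_l$. We denote the IID setting by $\gamma=\infty$, and put
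$$\nu=\min\{n,\gamma+1\}.$$

**Learning model.** The class $\mathcal H\subseteq\{-1,1\}^{\mathcal X}$ has VC-dimension at most $d$, where $d\ge1$. We make the usual measurability assumptions.

### 2.1 Attack loss

The error of a classifier $f$ is $\epsilon_D(f)=\mathbb P_{(x,y)\sim D}[f(x)\ne y]$. Let $h^*\in\mathcal H$ attain the least error, $\mathrm{OPT}$. A mechanism may be randomized, and it returns a classifier $\hat f:\mathcal X\to\{-1,1\}$. Its attack loss is $\epsilon_D(\hat f)-\mathrm{OPT}$. The task is *realizable* if $\mathrm{OPT}=0$.

To state the realizable rate, define
$$\psi(e)=\prod_{j=0}^{n-1}\Big(1-\frac{\gamma e}{\gamma+j}\Big),$$
which is read as $(1-e)^n$ when $\gamma=\infty$. This function decreases strictly from $1$ to $0$ on $[0,1]$. Let $e^*(\alpha)$ be the solution of
$$\psi(e^*(\alpha))=\frac{1-2\alpha}{1-\alpha}=1-\rho.\tag{1}$$
With $\bar n=\sum_{j=0}^{n-1}\frac{\gamma}{\gamma+j}$, we have $1-\bar ne\le\psi(e)\le \exp(-\bar ne)$. Hence
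$$\frac\rho{\bar n}\le e^*(\alpha)\le\frac1{\bar n}\ln\frac1{1-\rho}.$$
Here $\bar n=n$ in the IID setting, and $\bar n=\Theta(1+\gamma\ln(1+n/\gamma))$ otherwise.

### 2.2 Training oracle

**Definition 2.1** (Training oracle). A training oracle receives finitely many labeled points with nonnegative weights and returns some $h\in\mathcal H$. The weighted error of $h$ is the fraction of the total weight that it misclassifies. The oracle is *$\kappa$-accurate* if this is always within $\kappa$ of the minimum over $\mathcal H$, and *exact* if $\kappa=0$.

One call models one federated training run with sample weights.

**Definition 2.2** (Training-only mechanism). A training-only mechanism knows $\mathcal X$ and the numerical parameters, but accesses $\mathcal H$ only through a training oracle. It may inspect all datasets, submit any points, labels and weights, and evaluate the returned hypotheses everywhere.

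An *instance* consists of a class, an oracle, a law for the normal datasets and an attack.

## 3 Lower bounds

### 3.1 Lower bound for all mechanisms

**Theorem 3.1** (Realizable lower bound). *Let $\mathcal H$ shatter two points, and let $0<\alpha'<\alpha$. For all $m,n,\gamma$ and every mechanism, there is a realizable instance with class $\mathcal H$ on which $\epsilon_D(\hat f)\ge e^*(\alpha')$ with probability at least $\frac12-\exp(-2(\alpha-\alpha')^2m)$.*

The idea is that a point of mass $e^*(\alpha')$ is seen by as many normal workers as there are poisoned ones. For $n=1$, this is the bound of Kearns & Li (1993). The proof is in Appendix A.1. Even without an attack, the worst-case IID error is $\Omega(\min\{1,d/(mn)\})$ (Ehrenfeucht et al., 1989).

### 3.2 Lower bounds for training-only mechanisms

**Theorem 3.2** (Oracle lower bounds). *For every $\alpha\in(0,1/2)$ and $\zeta>0$ there are $c,C>0$ with the following property. Let $d\ge Cn$, $m\ge C$ and $mn\le2^{cd}$. Consider a training-only mechanism that makes at most $Q\le2^{cd/n}$ calls. In each case below there is an IID instance, with VC-dimension at most $d$ and an exact oracle, on which the error bound holds with probability at least $0.9$.*

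1. *For any given $0<\tau\le\frac{1-2\alpha}{2(1-\alpha)}$, the instance has $\mathrm{OPT}\le\tau$, and $\epsilon_D(\hat f)\ge(\frac{1-\alpha}{1-2\alpha}-\zeta)\tau$.*
2. *If also $Q\le cd$ and the calls contain at most $2^{cd}$ points in total, the instance is realizable, and $\epsilon_D(\hat f)\ge(\alpha/2)^Q/16$.*

The proof hides a good hypothesis among random decoys. On any single sample it looks exactly like a decoy. It differs only through correlations among the samples of one worker, which the linear objective of training is very unlikely to detect. The details are in Appendix A.2.

## 4 Algorithm

**Algorithm overview.** The boosting phase builds a vote $F=h_1+\dots+h_t$ by repeated training. For an integer $\theta$, let $f_{F,\theta}(x)=1$ if $F(x)>\theta$, and $-1$ otherwise. In the realizable case we run this phase once and return $f_{F,0}$. With label noise, a selection phase chooses among several votes and thresholds.

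Fix a small constant $\kappa\in(0,1/2]$, and put
$$\eta=\kappa/3,\qquad T=\lceil6\kappa^{-2}\ln(1+n/\kappa)\rceil.$$

**Boosting phase.** This phase has a parameter $k\in\{1,\dots,n\}$. The margins of worker $i$ are $s_{ij}=y_{ij}F(x_{ij})$, collected in a vector $\mathbf s_i$.

**Definition 4.1** (Satisfied worker). A worker is *satisfied* by $F$ if its $k$ smallest margins have a positive sum.

Let $\mathcal P_k$ be the set of probability vectors in $\mathbb R^n$ whose entries are at most $1/k$. With $\mathrm{Ent}$ denoting Shannon entropy in nats, define
$$G(\mathbf s)=\max_{\mathbf r\in\mathcal P_k}\{\mathrm{Ent}(\mathbf r)-\eta\langle\mathbf r,\mathbf s\rangle\},\qquad\lambda(\mathbf s)=\frac{e^{G(\mathbf s)}}{\kappa+e^{G(\mathbf s)}}.$$
Let $\mathbf r(\mathbf s)$ be the maximizer. Its entries are $\min\{1/k,\,ze^{-\eta s_j}\}$, with $z$ chosen so that they sum to one. Worker $i$ gives its samples the weights $\lambda(\mathbf s_i)\mathbf r(\mathbf s_i)$, whose total is below one.

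**Algorithm 1:** Boost$(k)$

1. Set $F\leftarrow0$.
2. Each worker $i$ computes $\mathbf w_i=\lambda(\mathbf s_i)\mathbf r(\mathbf s_i)$.
3. Call the training oracle on all samples with these weights, and obtain $h$.
4. If $\sum_{i,j}w_{ij}y_{ij}h(x_{ij})<\kappa m$, return $F$. Otherwise set $F\leftarrow F+h$ and go to Line 2.

To see why this works, take a realizable task and $k=1$. The weights are then
$$w_{ij}=\frac{e^{-\eta s_{ij}}}{\kappa+\sum_{j'}e^{-\eta s_{ij'}}}.$$
The loop ends when no hypothesis has a noticeable advantage on the weighted data. Since $h^*$ is right on every normal sample, the normal weight can then be little more than the poisoned weight, which is at most $\alpha m$. A worker with even one mistake has weight close to one. So at most about $\alpha m$ normal workers see any mistake, which is the threshold in (1).

**Selection phase.** With label noise, $k$ should be somewhat more than twice the number of mistakes that $h^*$ makes on a typical worker. We do not know this number, so we try a geometric grid.

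**Algorithm 2:** Robust learning with label noise

1. For each $k\in\{\min\{n,\lceil(1+\kappa)^j\rceil\}:j=0,1,\dots\}$, let $F_k\leftarrow\text{Boost}(k)$.
2. The candidates are the classifiers $f_{F_k,\theta}$ for these $k$ and all integers $-T-1\le\theta\le T$.
3. Return the candidate whose local error has the smallest median over the $m$ workers.

Outside the training calls, the server needs only sums over workers: the statistic in Line 4 of Algorithm 1, and histograms of mistake counts.

## 5 Analysis

The results below hold in both the IID and the non-IID setting. For $\delta\in(0,1)$, write $L=\ln(3mn/\delta)$. The proofs are in Appendices A.3–A.8, where they are divided into Lemmas 2–4.

**Theorem 5.1** (Main result, realizable case). *For all $0<\alpha<\alpha'<1/2$ there are $\kappa,C,C'>0$ such that the following holds on every realizable instance with a $\kappa$-accurate oracle. $\mathrm{Boost}(1)$ makes $O(\log 2n)$ calls. With probability at least $1-\delta$, its output $F$ satisfies*

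- *$\epsilon_D(f_{F,0})\le e^*(\alpha')$ if $m\ge CdL^3$;*
- *$\epsilon_D(f_{F,0})\le C'dL^3/(m\nu)$ otherwise.*

Since $e^*$ is continuous, Theorems 3.1 and 5.1 identify $e^*(\alpha)$ as the limiting error that can be guaranteed with high probability as $m\to\infty$.

**Theorem 5.2** (Main result, general case). *For all $\alpha\in(0,1/2)$ and $\zeta>0$ there are $\kappa,C>0$ such that the following holds on every instance with a $\kappa$-accurate oracle. Algorithm 2 makes $O(\log^2 2n)$ calls, and with probability at least $1-\delta$,*
$$\epsilon_D(\hat f)\le\Big(\frac{1-\alpha}{1-2\alpha}+\zeta\Big)\mathrm{OPT}+\frac C\nu+\frac{CdL^3}{m\nu}.$$

The leading term of the attack loss is thus $\frac{\alpha}{1-2\alpha}\mathrm{OPT}$, which matches Theorem 3.2. Apart from training and evaluating hypotheses, both algorithms use polynomially many arithmetic operations. They are therefore efficient whenever weighted training is.

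In the realizable case, the order of the IID rate survives with a much weaker trainer.

**Corollary 5.3** (Weak training). *Let $\alpha<\omega\le1/2$ and $\sigma>0$. Suppose only that the oracle achieves weighted error at most $\frac12-\sigma$ whenever some hypothesis has weighted error at most $\omega$. There are $\kappa,C>0$, depending on $\alpha,\omega,\sigma$, such that on every realizable instance the output of $\mathrm{Boost}(1)$ satisfies $\epsilon_D(f_{F,0})\le\frac C\nu(1+\frac{dL^3}m)$ with probability at least $1-\delta$.*

## 6 Related work

**Untrusted batches and data poisoning.** Qiao & Valiant (2018) introduced learning from untrusted batches for discrete distributions. Jain & Orlitsky (2020) obtained excess error $O(\alpha\sqrt{\log(1/\alpha)/n})$ for all VC classes, with an efficient algorithm for unions of intervals. Yu & Fang (2026) gave a federated implementation through variance maximization and treated Dirichlet heterogeneity. Qiao (2018) studied realizable collaborative learning with adversarial users, using an exhaustive search over sets of users.

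**Groups of examples and training oracles.** The closest algorithm is that of Feige et al. (2015), designed for test-time attacks. It runs multiplicative weights inside each example's set of perturbations and calls a training oracle. Ahmadi et al. (2024) analyze its majority vote, which loses a factor of two. If perturbation sets are replaced by datasets, that guarantee leaves about $2\alpha m$ workers with a mistake. This would already give the order $1/n$ in the realizable case for $\alpha<1/3$, although we have not seen it stated. It does not give the exact constants or the range $\alpha<1/2$.

**Boosting with noise.** Our weights combine logistic boosting (Collins et al., 2002) with an entropy-smoothed soft margin (Shalev-Shwartz & Singer, 2008). Servedio (2003) bounded weights to resist malicious noise. Filmus et al. (2022) used the fact that a distribution on which boosting stalls must contain noise. The rounding in Lemma 3 comes from the hard-core lemma of Holenstein (2005). For single samples, Blanc (2026) and Klivans et al. (2026) study optimal error constants with training oracles and randomized classifiers. Randomized classifiers can halve the error in the example behind Theorem 3.1, and we do not determine their exact constant.

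**Oracle lower bounds.** Hazan & Koren (2016) showed that optimization oracles do not make online learning efficient. The second part of Theorem 3.2 adapts the noisy-hypothesis argument of Freund (1995) to an exact oracle.

## 7 Conclusion

For every fixed $\alpha<1/2$, logarithmically many training runs attain the exact realizable minimax error for deterministic classifiers, given enough workers. With label noise and large VC-dimension, the best factor on $\mathrm{OPT}$ that an efficient training-only mechanism can guarantee is $\frac{1-\alpha}{1-2\alpha}$. Our guarantees concern error on the ground-truth distribution. Whether training alone can also bound the effective poison rate of Yu & Fang, and so limit backdoors, remains open.

## A Proofs

### A.1 Proof of Theorem 3.1

Let $x_0,x_1$ be shattered, and put $e=e^*(\alpha')$ and $\rho'=\alpha'/(1-\alpha')$. We define two realizable instances, indexed by a sign. Their mixture components are the point masses at $(x_0,1)$ and $(x_1,\pm1)$, with $\mathbf p=(1-e,e)$.

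In both instances, a normal dataset avoids $x_1$ with probability
$$\prod_{j=0}^{n-1}\frac{\gamma(1-e)+j}{\gamma+j}=\psi(e)=1-\rho'.$$
The two dataset laws can therefore be written as $P_\pm=(1-\rho')P_0+\rho'R_\pm$, with a common $P_0$.

Poison each worker independently with probability $\alpha'$, drawing its dataset from $R_\mp$. In both instances, each dataset then has law $(1-2\alpha')P_0+\alpha'R_++\alpha'R_-$. So in one of them the mechanism mislabels $x_1$ with probability at least $1/2$.

The adversary cancels the attack if it would exceed the budget $\alpha m$. By Hoeffding's inequality, this has probability at most $\exp(-2(\alpha-\alpha')^2m)$. ∎

### A.2 Proof of Theorem 3.2

For $a\in(0,1/2)$, let $U$ be the product Bernoulli$(a)$ law on $\{0,1\}^N$. A halfspace is a set $\{u:\langle v,u\rangle>t\}$.

**Lemma 1** (Halfspaces and block dependence). *Let $P$ be a law on $\{0,1\}^N$ under which every coordinate has mean $a$, and the coordinates split into independent blocks of size at most $n$. There is $C_a$, depending only on $a$, such that every halfspace $A$ satisfies $U(A)\ge(a/32)^2P(A)^{C_an}$.*

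*Proof.* Assume $P(A)=e^{-\ell}>0$, and let $\mu$ be the mean of $P(\cdot\mid A)$. Then $\langle v,\mu\rangle>t$ and $KL(P(\cdot\mid A)\,\|\,P)=\ell$. As $P$ is a product over blocks, the divergences of the block marginals sum to at most $\ell$. Applying Pinsker's inequality to each coordinate of each block gives
$$\sum_x(\mu_x-a)^2\le n\ell/2.$$
Hence $I=\{x:|\mu_x-a|>a/2\}$ has size at most $2n\ell/a^2$.

Set $\mu'_x=\mathbf 1[v_x>0]$ on $I$ and $\mu'_x=\mu_x$ elsewhere. Then $\langle v,\mu'\rangle>t$. Let $U'$ be the product law with mean $\mu'$, and let $Z=\langle v,u-\mu'\rangle$ for $u\sim U'$.

Each nonconstant coordinate has mean in $[a/2,3/4]$, and so has variance at least $a/8$. Its fourth central moment is at most its variance. Therefore $\mathbb EZ^4\le(8/a)(\mathbb EZ^2)^2$. Since $Z$ is centered, the Hölder and Cauchy–Schwarz inequalities give
$$(\mathbb EZ^2)^3\le(\mathbb E|Z|)^2\,\mathbb EZ^4\le4\,\mathbb P[Z\ge0]\,\mathbb EZ^2\,\mathbb EZ^4.$$
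Thus $U'(A)\ge\mathbb P[Z\ge0]\ge a/32$, which also holds if $Z\equiv0$. By Cauchy–Schwarz again,
$$U'(A)^2\le U(A)\prod_x\Big(1+\frac{(\mu'_x-a)^2}{a(1-a)}\Big)\le U(A)\,a^{-|I|}e^{n\ell/a}.$$
The bound on $|I|$ completes the proof. ∎

We now prove the theorem. Choose $a\in[\alpha/2,\alpha)$ with $\frac{1-a}{1-2a}\ge\frac{1-\alpha}{1-2\alpha}-\zeta/2$. We take $c\le1/16$ small and $C$ large. The notation $o(1)$ refers to $d\to\infty$, uniformly in $m,n,Q,\tau$.

**The class.** Let $N=\lceil2^{d/4}\rceil$ and $\mathcal X=\{1,\dots,N\}$. Draw $u^*,u_1,\dots,u_{2^d-1}$ independently from $U$. For a function $g:\mathcal X\to\{-1,1\}$ specified below, put $h_u(x)=g(x)(-1)^{u(x)}$.

The class consists of $h_{u^*}$ and the *decoys* $h_{u_j}$. It has at most $2^d$ members, so its VC-dimension is at most $d$. The oracle returns the optimal decoy of least index, unless $h_{u^*}$ is strictly better.

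Halfspaces have VC-dimension at most $N+1$. By the ε-net theorem (Haussler & Welzl, 1987), $O(N\varepsilon^{-1}\log(1/\varepsilon))$ independent draws from $U$ meet every halfspace of measure at least $\varepsilon$, with probability at least $0.99$. For large $d$, this applies to the $u_j$ with $\varepsilon=2^{-d/4}$. Call this the *net event*.

**The data.** Each worker is poisoned independently with probability $a$. Each sample receives a mark $b\in\{0,1\}$, and its point is then drawn uniformly from $\{x:u^*(x)=b\}$.

- *Case 1.* Let $g\equiv-1$ and $\pi=\frac{1-a}{1-2a}\tau\le\frac12$. At every worker, the labels are independent and equal $1$ with probability $\pi$. At a normal worker, each positive sample has mark $1$ independently with probability $\frac a{1-a}$, and each negative sample has mark $0$. At a poisoned worker, exactly the negative samples have mark $1$. Then $\epsilon_D(h_{u^*})=\pi(1-\frac a{1-a})=\tau$.
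- *Case 2.* Let $g$ be uniformly random. Normal samples have mark $0$, poisoned samples have mark $1$, and every label is $g(x)$. Then $\epsilon_D(h_{u^*})=0$.

**A modified experiment.** Let $M=mn\le N^{1/4}$. Draw the marks as before. Then choose $M$ distinct uniform points, let $u^*$ equal the marks on them, and draw its other coordinates independently from Bernoulli$(a)$.

In this experiment, $|\{x:u^*(x)=1\}|$ is within $N^{2/3}$ of $aN$ with probability $1-o(1)$. For any such outcome, the original probability divided by the modified one is at least
$$(1-M/N)^M(1+N^{-1/3}/a)^{-M}=1-o(1).$$
The two experiments are therefore at total variation distance $o(1)$. We work in the modified one.

**The oracle does not return $h_{u^*}$.** Condition on $g$, on decoys for which the net event holds, on the mechanism's coins, and on all datasets. The datasets are independent of which workers are poisoned. So under this conditioning, $u^*$ splits into independent blocks: one for each worker, and one for each remaining point.

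Every coordinate has conditional mean $a$. This is immediate in Case 2 and for the remaining points. In Case 1, the mean is $(1-a)\frac a{1-a}=a$ at a positive sample and $a$ at a negative one.

Consider the *shadow run*, in which the oracle ignores $h_{u^*}$. Its calls are fixed by the conditioning. In each call, the weighted error of $h_u$ is affine in $u$. Hence the set of $u$ that strictly beat all decoys is a halfspace containing no $u_j$, and its $U$-measure is below $2^{-d/4}$.

By Lemma 1, this set contains $u^*$ with probability at most $2^{-c'd/n}$, where $c'>0$ depends only on $a$. Take $c\le c'/2$. By a union bound over the calls, the true run equals the shadow run with probability at least $0.99$. Let $\hat f$ be the output of the shadow run. Given the datasets, it is independent of the values of $u^*$ outside them.

**The error in Case 1.** Let $\phi_b$ be the fraction of $\{x:u^*(x)=b\}$ on which $\hat f=1$. By Hoeffding's inequality, $|\phi_1-\phi_0|=o(1)$ with probability $1-o(1)$. Directly from the definition of $D$,
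$$\epsilon_D(\hat f)=\pi-\frac{\pi a}{1-a}(\phi_1-\phi_0)+(1-2\pi)\phi_0\ge(1-o(1))\pi.$$
For large $d$, this is at least $(\frac{1-\alpha}{1-2\alpha}-\zeta)\tau$.

**The error in Case 2.** Drop the previous conditioning, and fix only the coins and the data points. Let $E$ be the set of points that occur in a dataset or in a call of the shadow run. Then $|E|\le N/2$.

Condition on $E$, on the values of $g$ and all decoys on $E$, and on the indices and full truth tables of the returned decoys. By induction over the calls, any choice of $g$ and decoys consistent with these values produces the same run. Outside $E$, the conditioning thus only fixes $g(x)(-1)^{u_j(x)}$ for at most $Q$ indices $j$.

The values $g(x)$, $x\notin E$, therefore remain independent, and each sign has probability at least $a^Q/2$. Independently, $u^*(x)=0$ with probability at least $1/2$. So the number of $x\notin E$ with $u^*(x)=0$ and $\hat f(x)\ne g(x)$ has mean at least $Na^Q/8$. This tends to infinity, since $Q\le cd$ and $c$ is small. By the Chernoff bound, $\epsilon_D(\hat f)\ge a^Q/16$ with probability $1-o(1)$.

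**Fixing the instance.** The adversary cancels an attack that would exceed its budget. For $m\ge C$, this has probability at most $0.01$. All failure probabilities together are at most $0.03+o(1)$. Averaging gives a fixed choice of $g$, decoys and nonconstant $u^*$ for which the error bound holds with probability at least $0.9$. ∎

### A.3 Proof of Theorem 5.1

The upper bounds rest on three lemmas, proved in Appendices A.6–A.8. The first two hold for arbitrary datasets.

**Lemma 2** (Properties of Boost).

1. *With any oracle, $\mathrm{Boost}(k)$ stops after at most $T$ updates. Every unsatisfied worker has total weight at least $1-\kappa$.*
2. *Let the oracle be $\kappa$-accurate, and fix $h\in\mathcal H$ and $b\in(0,1]$. Call a worker good if $h$ makes at most $(1-b)k/2$ mistakes on it. If at most $B$ workers are not good, then the output leaves at most $(B+4\kappa m)/b$ good workers unsatisfied.*

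**Lemma 3** (Rounding). *Let $F$ be a sum of at most $T$ hypotheses. If $F$ satisfies a worker, then for some integer $-T-1\le\theta\le T$, the classifier $f_{F,\theta}$ makes fewer than $k/2$ mistakes on that worker.*

Let $\mathcal A$ be the family of sets
$$A(F,\theta,\theta')=\{(x,1):F(x)\le\theta\}\cup\{(x,-1):F(x)>\theta'\},$$
where $F$ is a sum of at most $T$ hypotheses and $\theta,\theta'\in\{-T-1,\dots,T\}$. The error set of $f_{F,\theta}$ is $A(F,\theta,\theta)$.

**Lemma 4** (Statistics of normal workers). *There is $K\ge1$, depending only on $\kappa$, with the following property. Put $\chi=dL^3/m$ and $\xi=K(1+\chi)/\nu$. With probability at least $1-\delta$, every $A\in\mathcal A$ satisfies:*

1. *All but $\kappa^3m$ normal workers have $|\hat D_i(A)-D(A)|\le\kappa D(A)+\xi$.*
2. *The fraction of normal workers with no sample in $A$ is at most $\psi(D(A))+K\sqrt\chi$.*

To prove Theorem 5.1, let $\rho'=\alpha'/(1-\alpha')<1$ and choose $\kappa$ with $\rho+10\kappa\le\rho'$. Work on the event of Lemma 4. The number of calls is at most $T+1$.

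Almost surely, $h^*$ makes no mistake on a normal worker. Apply Lemma 2 with $h=h^*$, $b=1$ and $B=|S_p|$. It shows that at most a fraction $\rho+8\kappa$ of the normal workers is unsatisfied.

Since $k=1$, a satisfied worker has only positive margins. It therefore has no sample in the error set $A$ of $f_{F,0}$. So at least a fraction $1-\rho'+2\kappa$ of the normal workers avoids $A$.

If $K\sqrt\chi\le2\kappa$, Lemma 4(2) gives $\psi(D(A))\ge1-\rho'$, that is, $D(A)\le e^*(\alpha')$. This is the first claim, with $C=(K/2\kappa)^2$.

Otherwise $\chi>1/C$. At least $\kappa m>\kappa^3m$ normal workers avoid $A$, so Lemma 4(1) gives $D(A)\le\kappa D(A)+\xi$. Hence $D(A)\le2\xi\le2K(C+1)\chi/\nu$. ∎

### A.4 Proof of Theorem 5.2

The grid has $O(\log2n)$ values, and each takes at most $T+1$ calls. Choose $\kappa$ small enough that $b=\rho+20\kappa<1$ and $\alpha+\kappa^3<1/2$. Work on the event of Lemma 4, and put
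$$\tau=(1+\kappa)\mathrm{OPT}+\xi,\qquad k_0=\frac{2n\tau}{1-b}.$$
We first show that some candidate has an error $e$ with
$$(1-\kappa)^2e\le\frac{(1+\kappa)\tau}{1-b}+2\xi.\tag{2}$$

Both constant classifiers are candidates, and one of them has error at most $1/2$. This proves (2) if $k_0>n$. Otherwise the grid contains a value $k$ with $k_0\le k\le(1+\kappa)k_0+1$. Let $F=F_k$.

**Many normal workers are satisfied.** The error set of $h^*$ belongs to $\mathcal A$. So on all but $\kappa m$ normal workers, $h^*$ makes at most $n\tau\le(1-b)k/2$ mistakes. Apply Lemma 2 with $h=h^*$ and $B=\rho|S_n|+\kappa m$. The number of unsatisfied good workers is at most
$$\frac{\rho|S_n|+5\kappa m}{b}\le\frac{\rho+10\kappa}{\rho+20\kappa}|S_n|\le(1-10\kappa)|S_n|.$$
Hence at least $10\kappa|S_n|-\kappa m\ge4\kappa m$ normal workers are satisfied. By Lemma 3, each has a threshold with local error below $k/(2n)$. These thresholds may differ between workers.

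**One threshold is good for $D$.** Let $e=\min_\theta\epsilon_D(f_{F,\theta})$, and assume $e>0$. The false-negative mass $\beta(\theta)=D\{(x,1):F(x)\le\theta\}$ is nondecreasing in $\theta$. Group the thresholds by the value of
$$\min\{\lfloor\beta(\theta)/(\kappa e)\rfloor,\lceil1/\kappa\rceil\}.$$
There are at most $3/\kappa$ groups.

Consider a group with least element $\theta_0$ and greatest element $\theta_1$. The set $A(F,\theta_0,\theta_1)$ lies in the error set of every threshold in the group. Its mass is at least $(1-\kappa)e$. Indeed, if the group has value $\lceil1/\kappa\rceil$, then $\beta(\theta_0)\ge e$. Otherwise the mass is
$$\epsilon_D(f_{F,\theta_1})-\beta(\theta_1)+\beta(\theta_0)\ge e-\kappa e.$$

By the pigeonhole principle, one of these sets has $\hat D_i$-mass below $k/(2n)$ for at least $4\kappa^2m/3>\kappa^3m$ normal workers. Lemma 4(1) gives $(1-\kappa)^2e\le k/(2n)+\xi$. Since $1/n\le\xi$, this proves (2).

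**Selection.** For each candidate $f$, more than half of all workers have local error within $\kappa\epsilon_D(f)+\xi$ of $\epsilon_D(f)$. The median lies in the same range. Hence $(1-\kappa)\epsilon_D(\hat f)\le(1+\kappa)e+2\xi$. Combining this with (2),
$$\epsilon_D(\hat f)\le\frac{(1+\kappa)^3}{(1-\kappa)^3(1-\rho-20\kappa)}\mathrm{OPT}+O(\xi).$$
As $\kappa\to0$, the factor tends to $\frac1{1-\rho}=\frac{1-\alpha}{1-2\alpha}$. Taking $\kappa$ small enough proves the theorem. ∎

### A.5 Proof of Corollary 5.3

Let $W_n$ and $W_p$ be the total weights of the normal and the poisoned workers in the last call, and let $W=W_n+W_p$.

If $W_p\le\omega W$, then $h^*$ has weighted error at most $\omega$. The sum in Line 4 is then at least $2\sigma W$, so stopping forces $W<\kappa m/(2\sigma)$. If instead $W_p>\omega W$, then $W_n<\frac{1-\omega}{\omega}\alpha m$.

By Lemma 2(1), the unsatisfied fraction of the normal workers is at most
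$$\frac1{1-\kappa}\max\Big\{\frac\kappa\sigma,\frac{(1-\omega)\alpha}{\omega(1-\alpha)}\Big\}.$$
Since $\alpha<\omega$, this is at most $1-2\kappa$ for small $\kappa$. At least $\kappa m$ normal workers then avoid the error set of $f_{F,0}$, and Lemma 4(1) bounds its mass by $2\xi$. ∎

### A.6 Proof of Lemma 2

**Part 1.** For an unsatisfied worker, the uniform vector $\mathbf r$ on its $k$ smallest margins lies in $\mathcal P_k$ and has $\langle\mathbf r,\mathbf s\rangle\le0$. Thus $G(\mathbf s)\ge0$ and $\lambda(\mathbf s)\ge1/(1+\kappa)\ge1-\kappa$.

To bound the number of updates, use the potential
$$\Phi=\sum_{i=1}^m\ln\big(1+e^{G(\mathbf s_i)}/\kappa\big).$$
It is nonnegative and starts at $m\ln(1+n/\kappa)$.

Consider one worker whose margins change from $\mathbf s$ to $\mathbf s+\mathbf u$, with $\mathbf u\in\{-1,1\}^n$. Write $\mathbf r=\mathbf r(\mathbf s)$, $\lambda=\lambda(\mathbf s)$ and $\Delta=G(\mathbf s+\mathbf u)-G(\mathbf s)$. From the definition of $G$, we have $|\Delta|\le\eta$.

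For every $\mathbf r'\in\mathcal P_k$, first-order optimality of $\mathbf r$ and Pinsker's inequality give
$$\mathrm{Ent}(\mathbf r')-\eta\langle\mathbf r',\mathbf s\rangle\le G(\mathbf s)-KL(\mathbf r'\|\mathbf r)\le G(\mathbf s)-\tfrac12\|\mathbf r'-\mathbf r\|_1^2.$$
Also $-\eta\langle\mathbf r',\mathbf u\rangle\le-\eta\langle\mathbf r,\mathbf u\rangle+\eta\|\mathbf r'-\mathbf r\|_1$. Adding the two bounds and maximizing over $\mathbf r'$ yields $\Delta\le-\eta\langle\mathbf r,\mathbf u\rangle+\eta^2/2$.

The worker's term in $\Phi$ therefore changes by
$$\ln\big(1+\lambda(e^\Delta-1)\big)\le\lambda(\Delta+\Delta^2)\le-\eta\lambda\langle\mathbf r,\mathbf u\rangle+\tfrac32\eta^2.$$
Sum over the workers and use the test in Line 4. Each update lowers $\Phi$ by at least $(\eta\kappa-\frac32\eta^2)m=\kappa^2m/6$. There are thus at most $T$ updates.

**Part 2.** In the last call, the total weight is at most $m$ and the oracle is $\kappa$-accurate. So every $h\in\mathcal H$ has
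$$\sum_{i,j}w_{ij}y_{ij}h(x_{ij})\le3\kappa m.$$
On a good worker, the mistakes of $h$ carry $\mathbf r(\mathbf s_i)$-mass at most $(1-b)/2$. That worker contributes at least $b\lambda(\mathbf s_i)\ge0$ to the sum. Every other worker contributes at least $-1$.

If $V$ good workers are unsatisfied, we obtain $(1-\kappa)bV-B\le3\kappa m$. Since $bV\le m$, it follows that $bV\le B+4\kappa m$. ∎

### A.7 Proof of Lemma 3

Let $s_{(1)}\le\dots\le s_{(n)}$ be the margins. The worker is satisfied, so $t=s_{(k)}>0$. Draw a real threshold uniformly from $(-t,t)$. A sample with margin $s$ is misclassified with probability at most $\max\{t-s,0\}/(2t)$. The expected number of mistakes is therefore at most
$$\frac{kt-\sum_{j\le k}s_{(j)}}{2t}<\frac k2.$$
So some threshold makes fewer than $k/2$ mistakes. As $F$ takes integer values in $[-T,T]$, rounding this threshold down does not change the classifier. ∎

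### A.8 Proof of Lemma 4

Constants in $O(\cdot)$ may depend on $\kappa$, but not on $K$. In particular, $T=O(L)$. We use the following standard facts.

- **Sauer's lemma.** The class $\mathcal H$ has at most $(M+1)^d$ restrictions to any $M$ points.
- **VC inequalities** (see Boucheron et al., 2005). Suppose that a family of sets has at most $S$ traces on any $2M$ points, and put $\ell=\ln(8S/\delta')/M$. Let $\hat P$ be the empirical law of $M$ independent draws from $P$. With probability at least $1-\delta'$, every set $A$ in the family has $|\hat P(A)-P(A)|=O(\sqrt\ell)$ and $\hat P(A)\le2P(A)+O(\ell)$.
- **Covering** (Haussler, 1995). For $0<\varepsilon\le1$, there is a subset of $\mathcal H$ of size $(2/\varepsilon)^{O(d)}$ such that each $h\in\mathcal H$ differs from one of its members on $D$-mass at most $\varepsilon$.
- **The urn scheme** (Blackwell & MacQueen, 1973). A non-IID dataset can be generated as follows. Sample $j+1$ opens a new *table* with probability $\gamma/(\gamma+j)$, independently of the past. Otherwise it joins the table of a uniformly chosen earlier sample. Each table independently draws a component from $\mathbf p$, and its samples are independent draws from that component. The partition into tables is exchangeable.

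In the IID setting, every sample forms its own table. We allow failure probability $\delta/4$ in Part 2 and in each of the three steps of Part 1.

**Part 2.** Given the partition, the first samples of the tables are independent draws from $D$. A normal dataset therefore avoids $A$ with probability at most
$$\mathbb E\,(1-D(A))^{\#\text{tables}}=\psi(D(A)).$$
By Sauer's lemma, $\mathcal A$ has $\exp(O(dL^2))$ traces on $2mn$ points. The events "the dataset avoids $A$" then have at most that many traces on $2m$ datasets. The first VC inequality, applied to the independent normal datasets, proves Part 2.

**Part 1, Step 1: a finite family of sets.** Fix $A$, and let $\mu=D(A)$. We claim that for a normal worker and any $t>0$,
$$\mathbb P[|\hat D_i(A)-\mu|>t]\le4\exp\Big(-\frac{\nu t^2}{32(\mu+t)}\Big).\tag{3}$$
This is trivial if $t>1$ or $\gamma<1$, and it follows from Bernstein's inequality if $\gamma=\infty$.

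In the remaining case, let $a_l=D_l(A)$ and $Y=\sum_lq_la_l$. Write $q_l=\Gamma_l/\sum_{l'}\Gamma_{l'}$, where the $\Gamma_l$ are independent Gamma variables of shape $\gamma p_l$. The event $Y\ge\mu+t$ equals $\sum_lc_l\Gamma_l\ge0$ with $c_l=a_l-\mu-t$. The event $Y\le\mu-t$ has the same form with $c_l=\mu-t-a_l$.

Whenever the event is nonempty, we have $|c_l|\le1$, $\sum_lp_lc_l=-t$ and $\sum_lp_lc_l^2\le\mu+t$. Take $z=t/(2(\mu+t))\le1/2$. Markov's inequality bounds the probability of the event by
$$\prod_l(1-zc_l)^{-\gamma p_l}\le\exp\big(\gamma(-zt+z^2(\mu+t))\big)=\exp\Big(-\frac{\gamma t^2}{4(\mu+t)}\Big).$$
Apply this with $t/2$ in place of $t$. Given $Y\le\mu+t/2$, Bernstein's inequality bounds $\mathbb P[|\hat D_i(A)-Y|>t/2]$ by $2\exp(-nt^2/(8(\mu+t)))$. Since $\gamma\ge\nu/2$ and $n\ge\nu$, we obtain (3).

With $t=\kappa\mu+\xi/2$, the bound in (3) is at most $4\exp(-\kappa\nu\xi/128)$. Take a union bound over sets of workers. The probability that more than $\kappa^3m/2$ normal workers deviate by more than $t$ is at most
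$$8^m\exp\big(-\kappa^4K(m+dL^3)/256\big).$$

Let $\mathcal H'$ be a cover with $\varepsilon=1/(mn)$, and let $\mathcal A'\subseteq\mathcal A$ be the sets built from it. Then $|\mathcal A'|\le\exp(O(dL^2))$. For large $K$, a union bound gives the following for every $A'\in\mathcal A'$ at once: all but $\kappa^3m/2$ normal workers satisfy
$$|\hat D_i(A')-D(A')|\le\kappa D(A')+\xi/2.\tag{4}$$

**Step 2: tables are small.** Let $R$ be the number of other samples at the table of a given sample. By exchangeability, $j$ specified other samples all sit there with probability $j!/((\gamma+1)\cdots(\gamma+j))$. Hence $\mathbb E\binom Rj\le(n/\nu)^j$, and
$$\mathbb E\Big(1+\frac\nu{2n}\Big)^R\le\sum_{j\ge0}2^{-j}=2.$$
By Markov's inequality and a union bound over the samples, all tables of normal workers have size $O(Ln/\nu)$.

**Step 3: passing from the cover to all sets.** Condition on partitions that satisfy Step 2. Group the normal samples by their order of arrival at their own table. There are at most $\min\{n,O(Ln/\nu)\}$ groups, and each consists of independent draws from $D$.

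In each group, apply the second VC inequality to the sets $\{h\ne h'\}$ with $h,h'\in\mathcal H$. Every such set of mass at most $1/(mn)$ then contains $O(dL)$ samples of each group. It thus contains $O(dL^2n/\nu)$ normal samples in all.

Now take any $A\in\mathcal A$. Replace each of its at most $T$ hypotheses by a nearest member of $\mathcal H'$, obtaining $A'\in\mathcal A'$. The symmetric difference of $A$ and $A'$ has $D$-mass at most $T/(mn)=O(\chi/\nu)$, and it contains $O(dL^3n/\nu)$ normal samples. So all but $\kappa^3m/2$ normal workers have $|\hat D_i(A)-\hat D_i(A')|=O(\chi/\nu)$.

Together with (4), this shows that all but $\kappa^3m$ normal workers satisfy
$$|\hat D_i(A)-D(A)|\le\kappa D(A)+\xi/2+O(\chi/\nu).$$
For large $K$, the last term is at most $\xi/2$. This proves Part 1. ∎
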